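# A Vorticity Criterion for Steering Fully Actuated Followers by Linear Prices in Nonlinear Open-Loop Mean Field Stackelberg Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider an open-loop mean field Stackelberg game whose followers are fully actuated, pay a quadratic effort cost, and move in a drift field $b$ on $\mathbb R^n$ with bounded first and second derivatives. The leader observes nothing. He announces a deterministic price $u_0(t)$, and each follower pays $\langle u_0(t),x_i(t)\rangle$. We say that the leader has full authority if such prices can hold every nearly optimal follower arbitrarily close, in time average and at the terminal time, to any path prescribed as a function of its initial state. We prove that this holds if and only if the vorticity of $b$ has no nonzero period and does not split along an orthogonal decomposition of $\mathbb R^n$. The noise is additive and may be degenerate or common. If the criterion holds and the vorticity is almost periodic, two scalar prices suffice in every dimension. One scalar price never suffices. When the followers interact through costs of at most linear growth in the mean field, one announcement steers all their approximate Nash equilibria, for every population size and without monotonicity. For an atomless initial law, the leader's cost then approaches its unconstrained minimum when the population is large and his control is cheap. We close with an application to swarm robots in a current.

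## 1 Introduction

Mean field games, introduced in [1, 2], describe Nash equilibria of large populations. In the Stackelberg version a leader first commits to a strategy, and the population answers with an equilibrium. The linear-quadratic (LQ, in short) case was treated by Nourian, Caines, Malhamé and Huang [3] and by Moon and Başar [4]. Nonlinear models were studied by Bensoussan, Chau and Yam [5]. Existence and large population limits were obtained by Djete [6] and by Bergault, Cardaliaguet and Rainer [7], and convergence rates by Bensoussan, Huang, Wang and Yam [8].

Our starting point is the work of Huang and Huang [9]. They derive a maximum principle and an approximate equilibrium for an open-loop leader whose followers have nonlinear dynamics. Their example is a control center that broadcasts one signal to a robot swarm. These results characterize an optimal announcement, but leave open which behaviors of the population an announcement can bring about. In the standard LQ model a deterministic announcement moves the mean and has no effect on the fluctuations around it. We ask what nonlinear dynamics change.

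Much is known when the leader designs a whole cost function. This is the setting of Lions' planning problem, see Porretta [10], Chen, Georgiou and Pavon [11] and Ren, Tan, Touzi and Yang [12], and of the incentives of Carmona, Dayanikli, Delarue and Laurière [13]. Chen and Yu [14] study the controllability of linear mean-field type games by a regulator.

The closest methods come from bilinear control of partial differential equations. Duca and Nersesyan [15] adapted the saturation method of Jurdjevic and Kupka [16] and Agrachev and Sarychev [17] to Schrödinger equations. Duca, Pozzoli and Urbani [18] applied it to heat equations. Beauchard and Pozzoli [19] used it to generate gradient flows and their commutators. Pozzoli [20] showed, among other things, that their controllability results survive a magnetic potential. In [15, 18, 19] the controller is given potentials that are nonlinear in space, such as Fourier modes or a Gaussian. For linear control potentials there are obstructions in small time [21].

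Our leader has only linear prices, and all nonlinearity must come from the followers' drift. The mechanism is easiest to see without noise, when the effort of a follower is
$$\tfrac12|\dot x-b(x)|^2=\tfrac12|\dot x|^2-\langle b(x),\dot x\rangle+\tfrac12|b(x)|^2 .$$
A rapidly varying price makes all followers run around translates of one closed curve. The first term is the same for all of them, and the last is negligible. The middle term is the circulation of $b$, which depends on where the follower stands. So the leader has in effect imposed a nonlinear charge, which the followers anticipate.

For fully actuated followers with quadratic effort, and a drift with bounded first and second derivatives, we obtain the following.

(i) Linear prices give full authority (Definition 2.1) if and only if the vorticity of $b$ is neither periodic nor reducible (Theorems 4.1 and 5.1). In dimensions two and three the criterion is simply the absence of a period. It does not depend on the horizon, the noise or the size of the nonlinearity.

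(ii) If the criterion holds and the vorticity is almost periodic, almost every plane of prices suffices. A line of prices never does (Theorems 4.1 and 5.2). If the vorticity is also bounded and holomorphic in a strip, the tracking in (i) and (ii) is uniform in time.

(iii) The obstruction persists for exact equilibria. For bounded data, standard idiosyncratic noise and a standard Gaussian initial law, failure of the criterion prevents the leader from even approximating certain terminal distributions (Theorem 5.3).

(iv) Under full authority and the growth condition (H2.2), one price path steers every follower in every approximate Nash equilibrium, for every $N$ (Theorem 6.1). For an atomless initial law, large populations can be made to track any continuous flow of distributions. This determines the leader's value in the limit of cheap control (Theorem 6.2).

The quadratic step in Lemmas 3.3 and 3.4 is a variational form of the one in [15, 18], where the chain condition on frequencies also appears. Fast gradient flows and their commutators are used in [19], and Lemma 4.1(i) goes back to Beurling [22]. To our knowledge, the use of circulation as the source of incentives, the criterion, and the estimate in terms of regret that covers all equilibria at once are new.

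Our results are approximate. They use large prices and large follower effort, and we do not bound either. Interaction through the drift and underactuated followers, such as the unicycles of [9], are not covered.

Section 2 formulates the game. Section 3 studies a follower facing rapidly varying prices. Sections 4 and 5 prove sufficiency and necessity. Section 6 treats equilibria, and Section 7 gives the application.

## 2 Problem formulation

### 2.1 Notation

$\mathcal P_p$ is the set of probability measures on $\mathbb R^n$ with finite $p$-th moment. We equip $\mathcal P_1$ with the Wasserstein distance $\mathcal W_1$ and write $|\mu|_1=\int|y|\,\mu(dy)$. For a continuous path $x$ on $[0,T]$, put
$$\|x\|_\infty=\sup_t|x(t)|,\qquad \|x\|_2=\max\Big\{\Big(\frac1T\int_0^T|x(t)|^2dt\Big)^{1/2},\ |x(T)|\Big\}\le\|x\|_\infty .$$
$BL$ is the space of bounded Lipschitz real functions on $\mathbb R^n$. We write $h_j\rightsquigarrow h$ if $\sup_x|h_j(x)-h(x)|/(1+|x|)\to0$. This holds whenever the $h_j$ are uniformly bounded and converge locally uniformly to $h$. Constants $C$ may change from line to line.

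### 2.2 The game with one leader and $N$ followers

The state of the $i$-th follower satisfies
$$dx_i(t)=\big[b(x_i(t))+u_i(t)\big]dt+\sigma_0\,dW_0(t)+\sigma\,dW_i(t),\qquad x_i(0)=\xi_i. \tag{2.1}$$
The Brownian motions and the initial states are independent, and each $\xi_i$ has law $m_0\in\mathcal P_2$. The constant matrices $\sigma_0,\sigma$ are arbitrary. Each $u_i$ is an $\mathbb R^n$-valued square integrable process, progressive for the filtration generated by all initial states and noises.

As in Section 7 of [9], the leader has no state. Given a linear subspace $P\subset\mathbb R^n$, he announces a deterministic price $u_0\in\mathcal U_0(P):=C([0,T];P)$. With $\mu^N_t=\frac1N\sum_j\delta_{x_j(t)}$ and $\kappa\ge0$, the costs are
$$J_i^N=\mathbb E\Big\{\int_0^T\Big[\tfrac12|u_i|^2+\langle u_0,x_i\rangle+g_1(t,x_i,\mu^N_t)\Big]dt+G_1(x_i(T),\mu_T^N)\Big\},$$
$$J_0^N=\mathbb E\Big\{\int_0^T\big[g_0(t,\mu_t^N)+\kappa|u_0|^2\big]dt+G_0(\mu^N_T)\Big\}.$$

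We assume (H2.1) throughout. The other two assumptions are used where stated.

**(H2.1)** *$b$ is of class $C^2$, with bounded first and second derivatives.*

**(H2.2)** *$g_1,G_1$ are Borel, and for some $L$,*
$$-L(1+|x|+|\mu|_1)\le g_1(t,x,\mu),\ G_1(x,\mu)\le L(1+|x|^2+|\mu|_1).$$

**(H2.3)** *$g_0,G_0$ are continuous, bounded below, and $\mathcal W_1$-Lipschitz in $\mu$ uniformly in $t$.*

An *$\varepsilon$-Nash response* to $u_0$ is a tuple $(u_1,\dots,u_N)$ in which no follower can gain more than $\varepsilon$ by changing its own control. A *mean field response* is a pair $(u_1,m)$ with two properties. First, $u_1$ minimizes $J_1^N$, with $\mu^N$ replaced by $m$, among controls adapted to $(\xi_1,W_0,W_1)$. Second, $m_t$ is the conditional law of $x_1(t)$ given $W_0$.

### 2.3 Full authority and vorticity

We first consider one follower, without $g_1$ and $G_1$. A *set-up* is a filtered probability space carrying a Brownian motion $(W_0,W_1)$ and an initial variable $\xi$ of law $m_0$. Put $M=\sigma_0W_0+\sigma W_1$. For a progressive square integrable control $u$, let $x^u$ solve
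$$dx=[b(x)+u]\,dt+dM,\qquad x(0)=\xi .$$
A *tariff* is a Borel functional of the path with $|F(x)|\le C(1+\|x\|_\infty)$. Define
$$I_F(u)=\mathbb E\Big[\int_0^T\tfrac12|u|^2dt+F(x^u)\Big],\qquad \mathcal R_F(u)=1+I_F(u)-\inf I_F,$$
where the infimum is over controls in the same set-up. Thus $\mathcal R_F-1$ is the follower's regret. A price defines the tariff $F_{u_0}(x)=\int_0^T\langle u_0,x\rangle dt$.

A *plan* is a Borel map $\Gamma:\mathbb R^n\to C([0,T];\mathbb R^n)$ with $\Gamma(x)(0)=x$ and $\int\|\Gamma(x)\|_\infty^2\,m_0(dx)<\infty$.

**Definition 2.1.** *Prices in $P$ give full authority if, for every $m_0\in\mathcal P_2$ and every plan $\Gamma$, there is a constant $C_0$ with the following property. For each $\delta>0$ there is $u_0\in\mathcal U_0(P)$ such that, in every set-up and for every control $u$,*
$$\mathbb E\|x^u-\Gamma(\xi)\|_2\le\delta\,\mathcal R_{F_{u_0}}(u),\qquad \mathbb E\|x^u-\Gamma(\xi)\|_2^2\le C_0\,\mathcal R_{F_{u_0}}(u). \tag{2.2}$$
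*The authority is uniform if this holds with $\|\cdot\|_\infty$ in place of $\|\cdot\|_2$.*

The *vorticity* of $b$ is the two-form $\omega=d\langle b,dx\rangle$, that is,
$$\omega_x(e_1,e_2)=\langle Db(x)e_1,e_2\rangle-\langle Db(x)e_2,e_1\rangle .$$
Its components $\omega(e_1,e_2)$ belong to $BL$.

**Definition 2.2.** *The vorticity is periodic if there is $z\ne0$ with $\omega_{x+z}=\omega_x$ for all $x$. It is reducible if there is an orthogonal decomposition $\mathbb R^n=E'\oplus E''$ into nonzero subspaces such that $\omega_x(e',e'')=0$ for all $x\in\mathbb R^n$, $e'\in E'$ and $e''\in E''$.*

**Remark 2.1.** In the reducible case let $\pi',\pi''$ be the two projections. The identity $d\omega=0$ shows that the restriction of $\omega_x$ to $E'$ depends only on $\pi'x$, and likewise for $E''$. So
$$\omega_x=\omega'_{\pi'x}\oplus\omega''_{\pi''x}. \tag{2.3}$$
If $n\le3$, one of the subspaces is a line, and $\omega$ is invariant along it. In these dimensions reducibility therefore implies periodicity. For $n=1$ we have $\omega=0$, which is periodic.

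## 3 The follower's response to rapidly varying prices

Fix $P$, $m_0$, a plan $\Gamma$ and a number $\Lambda>0$. Let $\|\cdot\|$ be either $\|\cdot\|_2$ or $\|\cdot\|_\infty$. Whenever it is $\|\cdot\|_\infty$, we also assume:

**(H3.1)** *The components of $\omega$ extend to bounded holomorphic functions on a strip $\{z\in\mathbb C^n:|\operatorname{Im}z|<r_0\}$.*

For a tariff $F$ define
$$\rho(F)=\sup\frac{\mathbb E[\Lambda D_u+D_u^2]}{\mathcal R_F(u)},\qquad D_u=\|x^u-\Gamma(\xi)\|,$$
where the supremum runs over all set-ups and controls. Our aim is to bound
$$\rho_*=\inf_{u_0\in\mathcal U_0(P)}\rho(F_{u_0})$$
independently of $\Lambda$. No constant in this section depends on the set-up or the control.

### 3.1 Imitation of tariffs

Put $\mathcal E(v)=1+\mathbb E\int_0^T|v|^2dt$. The inequalities of Gronwall and Doob give
$$\mathbb E\|x^v\|_\infty^2\le C\mathcal E(v),\qquad \mathbb E\sup_{s\le t\le s+\tau}|x^v(t)-x^v(s)|^2\le C\tau\,\mathcal E(v). \tag{3.1}$$
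Hence $I_F(v)\ge\frac14\mathcal E(v)-C_F$ and $\inf I_F\le I_F(0)\le C_F$. It follows that
$$\mathcal E(v)\le C_F\,\mathcal R_F(v), \tag{3.2}$$
and in particular $\rho(F)<\infty$.

We say that tariffs $F_j$ *imitate* $F$ if there are numbers $\varepsilon_j\to0$ and, for each $j$ and each set-up, a bijection $v\mapsto u$ of the controls such that
$$|I_{F_j}(u)-I_F(v)|+\mathbb E\|x^u-x^v\|^2\le\varepsilon_j\,\mathcal E(v). \tag{3.3}$$

**Lemma 3.1.** *If the $F_j$ imitate $F$, then $\limsup_j\rho(F_j)\le\rho(F)$.*

*Proof.* By (3.2) we may replace $\mathcal E(v)$ by $\mathcal R_F(v)$ in (3.3), after multiplying $\varepsilon_j$ by a constant. A minimizing sequence for $I_F$ then gives $\inf I_{F_j}\le\inf I_F+\varepsilon_j$. Since $\mathcal R_F\ge1$,
$$\mathcal R_{F_j}(u)\ge(1-2\varepsilon_j)\mathcal R_F(v).$$
From $D_u\le D_v+\|x^u-x^v\|$ and the Cauchy–Schwarz inequality,
$$\mathbb E[\Lambda D_u+D_u^2]\le\Big(\rho(F)+\Lambda\sqrt{\varepsilon_j}+2\sqrt{\rho(F)\varepsilon_j}+\varepsilon_j\Big)\mathcal R_F(v).$$
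Every $u$ comes from some $v$, so division gives the result. ∎

We will use the following example. Let $q$ be bounded and Lipschitz on $[s,s']\times\mathbb R^n$, and let $F$ be a tariff. By (3.1), with $u=v$, the left Riemann sums satisfy
$$F+\sum_j(t_{j+1}-t_j)\,q(t_j,x(t_j))\quad\text{imitate}\quad F+\int_s^{s'}q(t,x(t))\,dt \tag{3.4}$$
as the mesh tends to zero.

Put $\mathcal A\phi=\frac12\operatorname{tr}\big[(\sigma_0\sigma_0^\top+\sigma\sigma^\top)D^2\phi\big]$ and $Q[\phi]=\partial_t\phi+\mathcal A\phi+\frac12|\nabla\phi|^2$.

**Lemma 3.2.** *Let $\phi\in C^{1,2}([s,s']\times\mathbb R^n)$, with $\nabla\phi,D^2\phi$ bounded and $\partial_t\phi$ of linear growth. The relation $u=v+\mathbf 1_{[s,s']}\nabla\phi(t,x^u)$ defines a bijection of the controls. With $x=x^u$,*
$$\mathbb E\Big[\int_s^{s'}\big(\tfrac12|u|^2+Q[\phi](t,x)\big)dt+\phi(s,x(s))-\phi(s',x(s'))\Big]=\mathbb E\int_s^{s'}\big(\tfrac12|v|^2-\langle b(x),\nabla\phi(t,x)\rangle\big)dt. \tag{3.5}$$

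*Proof.* Given $v$, the state equation with the added drift $\mathbf 1_{[s,s']}\nabla\phi$ has a unique solution, which determines $u$. Conversely $u$ determines $v$. Identity (3.5) follows from Itô's formula and $\frac12|u|^2-\langle u,\nabla\phi\rangle+\frac12|\nabla\phi|^2=\frac12|v|^2$. ∎

### 3.2 Free charges

For $\mathcal C\subset BL$, let $\mathcal T(\mathcal C)$ be the set of tariffs
$$F_{u_0}(x)+\sum_{j=1}^ph_j(x(t_j)),\qquad u_0\in\mathcal U_0(P),\quad p\ge0,\quad h_j\in\mathcal C,\quad t_j\in[0,T).$$
Call $\mathcal C$ *free* if $\rho(F)\ge\rho_*$ for every $F\in\mathcal T(\mathcal C)$. This means that the charges in $\mathcal C$ achieve nothing that prices alone do not.

The empty class is free, and so is the union of a chain of free classes. By Zorn's lemma we may fix a maximal free class $\mathcal C$. Put
$$\mathcal H=\{h\in BL:\ ch\in\mathcal C\text{ for all }c\in\mathbb R\}.$$
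A function $h\in BL$ belongs to $\mathcal C$ as soon as
$$\inf_{A\in\mathcal T(\mathcal C)}\rho(F+A)\le\rho\big(F+h(x(s))\big)\qquad\text{for all }F\in\mathcal T(BL),\ s\in[0,T). \tag{3.6}$$
Indeed, induction on the number of occurrences of $h$ in a tariff then shows that $\mathcal C\cup\{h\}$ is free.

**Lemma 3.3.** *(i) $\mathcal C$ contains the constants and is closed under sums and under $\rightsquigarrow$ limits in $BL$. Hence $\mathcal H$ is a vector space with the same properties.*

*(ii) If $f\in\mathcal H$ is a trigonometric polynomial, then $-\frac12|\nabla f|^2\in\mathcal C$.*

*Proof.* For constants and sums, (3.6) is immediate. If $h_j\rightsquigarrow h$, then the tariffs $F+h_j(x(s))$ imitate $F+h(x(s))$ with $u=v$, and Lemma 3.1 applies. This proves (i).

For (ii), take $A_\tau=\tau^{-1/2}[f(x(s))-f(x(s+\tau))]\in\mathcal T(\mathcal C)$. Apply Lemma 3.2 to $\phi=\tau^{-1/2}f$ on $[s,s+\tau]$. Gronwall's inequality gives $\|x^u-x^v\|_\infty\le C\sqrt\tau$, and (3.5) gives
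$$I_{F+A_\tau}(u)=\mathbb E\Big[\int_0^T\tfrac12|v|^2dt+F(x^u)-\int_s^{s+\tau}\Big(\frac{|\nabla f|^2}{2\tau}+\frac{\mathcal Af+\langle b,\nabla f\rangle}{\sqrt\tau}\Big)(x^u)\,dt\Big].$$
The tariff $F$ is Lipschitz for $\|\cdot\|_\infty$. By (3.1), the tariffs $F+A_\tau$ therefore imitate $F-\frac12|\nabla f|^2(x(s))$, with error $C\sqrt\tau\,\mathcal E(v)$. So (3.6) holds. ∎

Define the set of free frequencies
$$\mathcal K=\{k\in\mathbb R^n:\ \cos(\langle k,\cdot\rangle+\theta)\in\mathcal H\text{ for all }\theta\}.$$
It is closed and symmetric, and it contains $0$.

**Lemma 3.4.** *If $k,l\in\mathcal K$ and $\langle k,l\rangle\neq0$, then $k+l\in\mathcal K$. In particular $\mathbb Zk\subset\mathcal K$ for every $k\in\mathcal K$.*

*Proof.* Put $\alpha=\langle k,x\rangle+\theta$ and $\beta=-\langle l,x\rangle$. For $a\in\mathbb R$, the functions $f_1=a\cos\alpha+\cos\beta$ and $f_2=a\sin\alpha+\sin\beta$ lie in $\mathcal H$, and
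$$|\nabla f_1|^2+|\nabla f_2|^2=a^2|k|^2+|l|^2-2a\langle k,l\rangle\cos(\langle k+l,x\rangle+\theta).$$
By Lemma 3.3, every real multiple of the last cosine lies in $\mathcal C$. ∎

### 3.3 Loops and their circulations

A *generator* is a function $\langle z,x\rangle+c$ with $z\in P$, or $\sin(\langle k,x\rangle+\theta)$ with $k\in\mathcal K$. Consider a finite sum $\phi(r,x)=\sum_jc_j(r)f_j(x)$, where the $f_j$ are generators and the smooth functions $c_j$ have disjoint compact supports in $(0,1)$. Let $\zeta_x$ solve
$$\dot\zeta_x(r)=\nabla\phi(r,\zeta_x(r)),\qquad\zeta_x(0)=x.$$
We call $\phi$ a *loop* if $\zeta_x(1)=x$ for every $x$. Its *circulation* and *amplitude* are
$$H_\phi(x)=\int_0^1\langle b(\zeta_x),\dot\zeta_x\rangle\,dr,\qquad d(\phi)=\sup_{r,x}|\zeta_x(r)-x|.$$
Since $\zeta_x$ is closed, we may replace $b(\zeta_x)$ by $b(\zeta_x)-b(x)$ in the integral. Both factors are then bounded and Lipschitz in $x$, so $H_\phi\in BL$. Concatenating loops adds their circulations and takes the maximum of their amplitudes. Reversing time changes the sign of the circulation.

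**Lemma 3.5.** *Let $h\in BL$, and let $\phi_j$ be loops with $H_{\phi_j}\rightsquigarrow h$. If $\|\cdot\|=\|\cdot\|_\infty$, suppose also that $d(\phi_j)\to0$. Then $h\in\mathcal C$.*

*Proof.* After reversing the loops, we may assume $-H_{\phi_j}\rightsquigarrow h$. Fix $F\in\mathcal T(BL)$, $s\in[0,T)$ and one loop $\phi$. Take $\tau$ so small that $s+\tau<T$ and $F$ has no charge at a time in $(s,s+\tau]$. Set
$$\phi^\tau(t,x)=\frac1\tau\,\phi\Big(\frac{t-s}\tau,x\Big),\qquad A_\tau(x)=\int_s^{s+\tau}Q[\phi^\tau](t,x(t))\,dt.$$
At most one generator is active at each time, and $k\in\mathcal K$ implies $2k\in\mathcal K$. Hence $Q[\phi^\tau]=\langle p(t),x\rangle+q(t,x)$, where $p$, extended by zero, lies in $\mathcal U_0(P)$, and $q$ is bounded and Lipschitz with $q(t,\cdot)\in\mathcal H$. By (3.4) and Lemma 3.1,
$$\inf_{A\in\mathcal T(\mathcal C)}\rho(F+A)\le\rho(F+A_\tau). \tag{3.7}$$

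Apply Lemma 3.2 to $\phi^\tau$, and write
$$x=x^u,\qquad y=x^v,\qquad \zeta(t)=\zeta_{y(s)}\Big(\frac{t-s}\tau\Big),\qquad w=\tau+\sup_{s\le t\le s+\tau}|y(t)-y(s)|.$$
By (3.1), $\mathbb Ew^2\le C\tau\mathcal E(v)$. We have $x=y$ on $[0,s]$, and on $[s,s+\tau]$,
$$x(t)=y(t)+\int_s^t\big[\nabla\phi^\tau(t',x)+b(x)-b(y)\big]dt'.$$
The time integrals of $\sup|\nabla\phi^\tau|$ and $\sup|D^2\phi^\tau|$ do not depend on $\tau$. Gronwall's inequality thus gives first $|x-y|\le C$, and then $|x-\zeta|\le Cw$, on this interval. Since $\zeta(s+\tau)=y(s)$, we obtain
$$|x-y|\le d(\phi)+Cw\ \text{ on }[s,s+\tau],\qquad |x-y|\le Cw\ \text{ on }[s+\tau,T].$$
It follows that $|F(x)-F(y)|\le Cw$ and
$$\Big|\int_s^{s+\tau}\langle b(x),\nabla\phi^\tau(t,x)\rangle dt-H_\phi(y(s))\Big|\le C(1+|y(s)|)\,w.$$
Put $F^\phi=F-H_\phi(x(s))$. Using (3.5), with constants depending on $\phi$ and $F$, we get
$$|I_{F+A_\tau}(u)-I_{F^\phi}(v)|\le C\sqrt\tau\,\mathcal E(v),$$
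$$\mathbb E\|x-y\|_2^2\le C\tau\mathcal E(v),\qquad\mathbb E\|x-y\|_\infty^2\le2d(\phi)^2+C\tau\mathcal E(v).$$
Now take $\phi=\phi_j$ and choose $\tau=\tau_j$ small enough. The resulting tariffs $F+A_{\tau_j}$ imitate $F+h(x(s))$. Lemma 3.1 and (3.7) give (3.6). ∎

**Lemma 3.6.** *Let $e_1,e_2$ be orthonormal and put $\chi=\omega(e_1,e_2)$. Let $f_1,f_2$ be generators that depend only on $\langle e_1,x\rangle$ and $\langle e_2,x\rangle$, respectively. Then*
$$\chi(\cdot+z)\,\partial_{e_1}f_1\,\partial_{e_2}f_2\in\mathcal H\qquad\text{for every }z\in P.$$

*Proof.* Fix $c\in\mathbb R$ and an integer $j\ge1$, and build $\phi_j$ in three stages. First translate by $z$. Next follow the gradient flows of $f_1(\cdot-z)$, $f_2(\cdot-z)$, $f_1(\cdot-z)$, $f_2(\cdot-z)$ for the times $c/j$, $1/j$, $-c/j$, $-1/j$, and repeat this cycle $j^2$ times. Finally translate by $-z$.

The two flows act on orthogonal coordinates, so they commute and $\phi_j$ is a loop. The circulations of the two translations cancel. Each cycle traces a rectangle with a corner at $x+z$ and signed side lengths
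$$\frac cj\,\partial_{e_1}f_1(x)+O(j^{-2}),\qquad\frac1j\,\partial_{e_2}f_2(x)+O(j^{-2}).$$
Since $\chi\in BL$, Stokes' formula gives, uniformly in $x$,
$$H_{\phi_j}(x)=c\,\chi(x+z)\,\partial_{e_1}f_1(x)\,\partial_{e_2}f_2(x)+O(1/j).$$
Also $d(\phi_j)\le|z|+O(1/j)$. For the norm $\|\cdot\|_2$, Lemma 3.5 finishes the proof.

For the norm $\|\cdot\|_\infty$ we need small amplitudes. By (H3.1) and Cauchy's estimates, $z'\mapsto\chi(\cdot+z')$ is real analytic from $P$ to $C_b(\mathbb R^n)$. A continuous linear functional that vanishes on the translates with $|z'|<\eta$ therefore vanishes on all translates along $P$. By the Hahn–Banach theorem, $\chi(\cdot+z)$ is a uniform limit of linear combinations of translates with $z'\in P$, $|z'|<\eta$. Concatenating the corresponding loops gives approximations with amplitude less than $2\eta$. Since $\eta$ is arbitrary, Lemma 3.5 applies again. ∎

## 4 Sufficiency of the vorticity criterion

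### 4.1 Every bounded Lipschitz charge is free

Let $\operatorname{spec}\chi$ be the support of the distributional Fourier transform of $\chi$. Let $S$ be the union of the spectra of the components of $\omega$. The next lemma is classical, and we include its proof.

**Lemma 4.1.** *Let $\chi\in BL$.*

*(i) If $k\in\operatorname{spec}\chi$, then each $\cos(\langle k,\cdot\rangle+\theta)$ is a $\rightsquigarrow$ limit of real linear combinations of translates of $\chi$.*

*(ii) If $\langle k,z\rangle\in2\pi\mathbb Z$ for all $k\in\operatorname{spec}\chi$, then $\chi(\cdot+z)=\chi$.*

*Proof.* (i) Choose a Schwartz function $\beta$ whose Fourier transform is supported within distance $\varepsilon$ of $k$, and such that $h=\beta*\chi\not\equiv0$. After translating $\beta$ and multiplying it by a complex number, we have $h(0)=e^{i\theta}$ and $|h|\le2$. Bernstein's inequality gives $|\nabla(e^{-i\langle k,x\rangle}h)|\le C\varepsilon$. Hence
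$$|\operatorname{Re}h(x)-\cos(\langle k,x\rangle+\theta)|\le C\varepsilon|x|.$$
The function $\operatorname{Re}h=(\operatorname{Re}\beta)*\chi$ is a uniform limit of linear combinations of translates of $\chi$.

(ii) Let $h=\beta*\chi$ with $\widehat\beta\in C_c^\infty$. The distribution $\widehat h$ has compact support and some finite order $p$. The function $(e^{i\langle k,z\rangle}-1)^{p+1}$ vanishes on that support together with its derivatives up to order $p$, so it annihilates $\widehat h$. Thus $j\mapsto h(x+jz)$ is a polynomial on $\mathbb Z$. It is bounded, hence constant. Now let $\beta$ run through an approximate identity. ∎

We say that $P$ *resolves* $\omega$ if the following two conditions hold.

(a) For every component $\chi$ of $\omega$, Lemma 4.1(i) holds using only translations along $P$.

(b) Each point of $S$ lies in $\operatorname{spec}\omega(e_1,e_2)$ for some orthonormal $e_1,e_2\in P$.

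By Lemma 4.1, $\mathbb R^n$ always resolves $\omega$.

**Lemma 4.2.** *If $n\ge2$ and $\omega$ is almost periodic in the sense of Bohr, then almost every two-dimensional subspace resolves $\omega$.*

*Proof.* Let $\Sigma$ be the countable set of $k$ whose Bohr–Fourier coefficient $\omega^k$, a complex two-form, is nonzero. For almost every plane $P$, the projection onto $P$ is injective on $\Sigma$, and no $\omega^k$ with $k\in\Sigma$ vanishes on $P$. Indeed, this excludes only countably many proper algebraic subsets of the Grassmannian.

A component $\chi$ is a uniform limit of trigonometric polynomials with frequencies in $\Sigma$. Its spectrum is the closure of the set where its coefficient $\chi^k$ is nonzero. This gives (b).

For $k\in\Sigma$, the averages of $e^{-i\langle k,z\rangle}\chi(x+z)$ over $z$ in large discs of $P$ converge uniformly to $\chi^ke^{i\langle k,x\rangle}$. For the approximating polynomials this follows from injectivity, and it passes to uniform limits. So (a) holds when $\chi^k\ne0$. It extends to the closure of these frequencies because $k\mapsto\cos(\langle k,\cdot\rangle+\theta)$ is continuous for $\rightsquigarrow$. ∎

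**Lemma 4.3.** *If $\omega$ is neither periodic nor reducible, and $P$ resolves $\omega$, then $\mathcal C=BL$.*

*Proof.* **Step 1.** In the notation of Lemma 3.6, condition (a) gives
$$\cos(\langle k,\cdot\rangle+\theta)\,\partial_{e_1}f_1\,\partial_{e_2}f_2\in\mathcal H\qquad\text{for }k\in\operatorname{spec}\omega(e_1,e_2).$$
Taking linear generators and using (b), we get $S\subset\mathcal K$. Taking sinusoidal generators with all phases, the addition formulas give
$$k+l_1+l_2\in\mathcal K\quad\text{if }\ l_1,l_2\in\mathcal K\setminus\{0\},\ \ l_1\perp l_2,\ \ k\in\operatorname{spec}\omega(l_1,l_2). \tag{4.1}$$

**Step 2.** Join two points of $\mathcal K\setminus\{0\}$ when they are not orthogonal. The connected components of this graph span mutually orthogonal subspaces $E_1,\dots,E_p$. We claim that each $\mathcal K\cap E_a$ is a group.

Any two points $k,l$ of a component have a common neighbor. We prove this by induction along a chain from $k$ to $l$. Suppose that $k^*$ is a neighbor of $k$ and $l'$, and that $l'$ is a neighbor of $l$. By Lemma 3.4, $k^*+jl'\in\mathcal K$ for all integers $j$. With at most two exceptions, these points are neighbors of both $k$ and $l$.

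Now let $k^*$ be a common neighbor of $k$ and $l$. For large $j$, Lemma 3.4 successively puts $k+jk^*$, $k+l+jk^*$ and $k+l$ in $\mathcal K$. This proves the claim.

**Step 3.** The orthogonal sum of the closed groups $\mathcal K\cap E_a$ is a closed subgroup of $\mathbb R^n$ containing $S$. If it were proper, some $z\ne0$ would satisfy $\langle k,z\rangle\in2\pi\mathbb Z$ on it. Then $\omega$ would be periodic by Lemma 4.1(ii). Therefore
$$\mathbb R^n=E_1\oplus\dots\oplus E_p,\qquad\mathcal K=E_1\cup\dots\cup E_p.$$
Suppose $p\ge2$. Since $\omega$ is not reducible, there are $l_1\in E_1$ and $l_2\in E_a$, with $a\ne1$, such that $\omega(l_1,l_2)\not\equiv0$. Take $k$ in its spectrum. By (4.1), $k+j(l_1+l_2)\in\mathcal K$ for all $j\ge1$. For large $j$ this point has nonzero projections on both $E_1$ and $E_a$, a contradiction.

So $\mathcal K=\mathbb R^n$, and $\mathcal H$ contains all trigonometric polynomials. By cutting off, periodizing and applying Fejér's theorem, every $h\in BL$ is a locally uniform limit of uniformly bounded trigonometric polynomials. Lemma 3.3(i) concludes the proof. ∎

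### 4.2 Enforcing a plan

**Lemma 4.4.** *Let $n\ge2$. There is a constant $C_1$, independent of $\Lambda$, such that $\inf_{F\in\mathcal T(BL)}\rho(F)\le C_1$.*

*Proof.* It suffices to treat $\|\cdot\|_\infty$. We trap the followers in finitely many moving wells.

**Step 1: the initial cells.** Put $Y=\|\Gamma(\xi)\|_\infty\ge|\xi|$ and fix $\eta\in(0,1)$. Since $\mathbb EY^2<\infty$, there is $R\ge1$ with $R^2\mathbb P(Y>R)\le\eta$. By Lusin's theorem, $\Gamma$ is continuous on a compact set $A_0\subset\{\|\Gamma\|_\infty\le R\}$ with $R^2m_0(A_0^c)\le2\eta$.

The Vitali–Besicovitch covering theorem gives finitely many disjoint closed balls $B_j$, with centers $c_j\in A_0$ and radii $r_j\le\eta$, such that
$$\|\Gamma(x)-\Gamma(c_j)\|_\infty\le\eta\ \text{ on }A_0\cap B_j,\qquad R^2m_0(A^c)\le3\eta\ \text{ for }A=A_0\cap\bigcup_jB_j.$$

**Step 2: disjoint curves.** Choose smooth curves $\tilde\gamma_j$ within $\eta/2$ of $\Gamma(c_j)$ and equal to $c_j$ on $[0,2t_1]$, for some small $t_1>0$. Put $\gamma_j=\tilde\gamma_j+\alpha(t)w_j$, where $\alpha$ is smooth with values in $[0,1]$, vanishes on $[0,t_1]$ and equals $1$ on $[2t_1,T]$.

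Since $n\ge2$, the range of each difference $\tilde\gamma_j-\tilde\gamma_{j'}$ is Lebesgue null. So for almost all sufficiently small vectors $w_j$, the points $\gamma_j(t)$ are distinct at every time, and $\|\gamma_j-\Gamma(c_j)\|_\infty\le\eta$.

Let $B_j(t)$ be the closed ball with center $\gamma_j(t)$, of radius $r_j+r$ for $t<t_1$ and of radius $r$ for $t\ge t_1$. Fix $r\in(0,\eta)$ so small that these balls are disjoint at every time.

**Step 3: the tariff.** Let $t_2\in(t_1,T)$ and $\lambda>0$, to be chosen in this order. On each of the intervals $[0,t_1]$ and $[t_1,t_2]$, take a smooth function $\psi$ supported in $\{|x|\le R+4\}$ and equal to $-\frac12|x-\gamma_j(t)|^2$ on $B_j(t)$. Set $\psi=0$ after $t_2$. Let $F$ be the sum, over these two intervals $[s,s']$, of
$$\int_s^{s'}\big(Q[\lambda\psi]+\lambda\langle b,\nabla\psi\rangle\big)(t,x(t))\,dt+\lambda\psi(s,x(s))-\lambda\psi(s',x(s')).$$
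By (3.4) and Lemma 3.1, it is enough to bound $\rho(F)$.

Write $x=x^u$ and $u=v+\lambda\nabla\psi(t,x)$. Identity (3.5) gives $I_F(u)=\frac12\mathbb E\int_0^T|v|^2dt$, and so
$$\mathcal R:=\mathcal R_F(u)=1+\tfrac12\mathbb E\int_0^T|v|^2dt .$$
Put $Z=\|M\|_\infty+\int_0^T|v|dt$, so that $\mathbb EZ^2\le C\mathcal R$. Integrate the state equation from the last visit to $\{|x|\le R+4\}$, or from time $0$ if there was none. Gronwall's inequality gives
$$\|x\|_\infty\le C(R+Y+Z), \tag{4.2}$$
where $C$ depends only on $b$ and $T$.

**Step 4: the trapping estimate.** By (4.2) and Chebyshev's inequality, we can choose $t_2$ so close to $T$, independently of $\lambda$, that the event
$$\max_j\sup_{t_2\le t\le T}\big|(x-\gamma_j)(t)-(x-\gamma_j)(t_2)\big|>\eta \tag{4.3}$$
has probability at most $\eta R^{-2}\mathcal R$.

Suppose $\xi\in A\cap B_j$, and put $y=x-\gamma_j$. As long as $t\le t_2$ and $x$ has not left $B_j(\cdot)$,
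$$dy=-\lambda y\,dt+[b(x)-\dot\gamma_j+v]\,dt+dM .$$
Hence $|y(t)|\le e^{-\lambda t}r_j+\Theta_\lambda$, where
$$\Theta_\lambda=\frac{C'}\lambda+\Big(\frac1{2\lambda}\int_0^T|v|^2dt\Big)^{1/2}+\sup_t\Big|\int_0^te^{-\lambda(t-s)}dM(s)\Big|$$
and $C'$ does not depend on $\lambda$. The stochastic integral equals
$$e^{-\lambda t}M(t)+\lambda\int_0^te^{-\lambda(t-s)}[M(t)-M(s)]\,ds.$$
Almost surely it tends to zero uniformly in $t$ as $\lambda\to\infty$, and it is bounded by $2\|M\|_\infty$. So $\mathbb E\Theta_\lambda^2\le o(1)\mathcal R$, uniformly in the control. Choose $\lambda$ such that
$$e^{-\lambda t_1}<r/2,\qquad\mathbb P(\Theta_\lambda\ge r/2)\le\eta R^{-2}\mathcal R .$$
If $\Theta_\lambda<r/2$, the bound on $|y|$ shows that $x$ stays inside $B_j(t)$ until $t_2$.

Let $\mathcal B$ be the union of the events $\{\xi\notin A\}$, $\{\Theta_\lambda\ge r/2\}$ and (4.3). Then $R^2\mathbb P(\mathcal B)\le5\eta\mathcal R$, and $D_u\le5\eta$ outside $\mathcal B$. By (4.2),
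$$\mathbb ED_u^2\le25+C\big(R^2\mathbb P(\mathcal B)+\mathbb EY^2+\mathbb EZ^2\big)\le C''\mathcal R,$$
where $C''$ is independent of $\eta$ and $\Lambda$. The Cauchy–Schwarz inequality on $\mathcal B$ then gives $\mathbb ED_u\le(5\eta+\sqrt{5C''\eta})\mathcal R$. For small $\eta$, we get $\rho(F)\le C''+1$. ∎

**Theorem 4.1.** *Let (H2.1) hold, and suppose that $\omega$ is neither periodic nor reducible.*

*(i) Prices in $\mathbb R^n$ give full authority.*

*(ii) If $\omega$ is almost periodic, then for almost every two-dimensional subspace $P$, prices in $P$ give full authority.*

*(iii) If (H3.1) also holds, the authority in (i) and (ii) is uniform.*

*Proof.* We have $n\ge2$ by Remark 2.1. In each case the price space resolves $\omega$, by Lemma 4.1 or 4.2. Fix $m_0$, $\Gamma$ and $\delta$. Put $C_0=C_1+1$ and $\Lambda=C_0/\delta$. Lemma 4.3 says that $BL$ is free, so Lemma 4.4 gives $\rho_*\le C_1$. Hence some price satisfies $\rho(F_{u_0})\le C_0$, which implies (2.2) in the chosen norm. ∎

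**Remark 4.1.** Parts (ii) and (iii) apply in every dimension $n\ge2$. Take $b(x)=\sum_{j=0}^nw_j\sin\langle k_j,x\rangle$, where $k_1,\dots,k_n$ is the standard basis, the coordinates of $k_0$ together with $1$ are rationally independent, and $w_j\notin\mathbb Rk_j$. A period $z$ must satisfy $\langle k_j,z\rangle\in2\pi\mathbb Z$ for all $j$, so $z=0$. A splitting (2.3) would put every $k_j$ in $E'\cup E''$. This is impossible, because $k_0$ is orthogonal to no basis vector.

## 5 Necessity of the vorticity criterion

### 5.1 Obstructions to full authority

Let $dX=w\,dt+d\bar M$, where $X(0)$ is deterministic, $w$ is square integrable and $\bar M$ is a constant matrix times a Brownian motion. If $h\in C^2$ and $\nabla h,D^2h$ have at most linear growth, Itô's formula gives
$$\Big|\mathbb E\int_0^T\langle w,\nabla h(X)\rangle dt\Big|\le C\big(1+\mathbb E\|X\|_2^2\big), \tag{5.1}$$
with $C$ independent of $w$.

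**Theorem 5.1.** *Let (H2.1) hold. If $\omega$ is periodic or reducible, then prices in $\mathbb R^n$ do not give full authority. The criterion of Theorem 4.1(i) is therefore necessary and sufficient.*

*Proof.* We show that two followers can exchange their motions at a cost bounded independently of the price.

In the periodic case let $z\ne0$ be a period and $e$ a unit vector, and put
$$\Phi(x^1,x^2)=(x^2-z,\ x^1+z).$$
In the reducible case take $z\in E''\setminus\{0\}$ and a unit vector $e\in E'$, and put
$$\Phi(x^1,x^2)=(\pi'x^2+\pi''x^1,\ \pi'x^1+\pi''x^2).$$
In both cases $\Phi$ is an affine isometry of $\mathbb R^{2n}$ that fixes $(0,z)$ and preserves $x^1+x^2$. Its linear part $O$ fixes every vector $(y,y)$. By periodicity or (2.3), $\Phi$ also preserves the vorticity of $B(x^1,x^2)=(b(x^1),b(x^2))$. Hence
$$O^\top B(\Phi X)-B(X)=\nabla h(X)$$
for a function $h$ with bounded Hessian.

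Take $m_0=\frac12(\delta_0+\delta_z)$. Let $\Gamma(0)(t)=te$, and $\Gamma(x)\equiv x$ for $x\neq0$. In the set-up generated by $(\xi,W_0,W_1)$, a control is a pair $U=(u^1,u^2)$ of controls adapted to $(W_0,W_1)$. The pair of states satisfies
$$dX=[B(X)+U]\,dt+d(M,M),\qquad X(0)=(0,z).$$

Suppose that (2.2) holds for some $\delta$ and $u_0$, and choose $U$ with $\mathcal R_{F_{u_0}}(U)\le2$. Then $\mathbb E\|X\|_2^2\le C$. Here and below, $C$ does not depend on $\delta$ or $u_0$.

The process $\Phi X$ is the state for the control $\tilde U=O(U-\nabla h(X))$. The total price paid is unchanged, so by (5.1),
$$I_{F_{u_0}}(\tilde U)-I_{F_{u_0}}(U)=\frac12\mathbb E\int_0^T\Big[\tfrac12|\nabla h(X)|^2-\langle U,\nabla h(X)\rangle\Big]dt\le C.$$
Apply (2.2) to both controls. With $\bar\Gamma(t)=(te,z)$, we get
$$\mathbb E\|X-\bar\Gamma\|_2+\mathbb E\|\Phi X-\bar\Gamma\|_2\le C\delta .$$
As $\Phi$ is an isometry, $\|\Phi\bar\Gamma-\bar\Gamma\|_2\le C\delta$. But $\Phi\bar\Gamma(t)=(0,z+te)$, so this fails for small $\delta$. ∎

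**Theorem 5.2.** *Let (H2.1) hold. If $\dim P=1$, then prices in $P$ do not give full authority.*

*Proof.* Theorem 5.1 covers $n=1$. Let $n\ge2$ and $P=\mathbb Re$ with $|e|=1$. Let $\pi$ be the projection onto $e^\perp$, and put
$$h(x)=\int_0^{\langle e,x\rangle}\langle b(\pi x+se),e\rangle\,ds,\qquad\tilde b=b-\nabla h .$$
Then $\tilde b\perp e$, and $\nabla h$, $D^2h$, $\tilde b$ have at most linear growth. Take $m_0=\delta_0$ and $\Gamma(x)(t)=x+te'$, where $e'\perp e$ is a unit vector. For any control $u$, put $w=b(x^u)+u$. By (5.1),
$$I_{F_{u_0}}(u)=\mathbb E\int_0^T\Big[\tfrac12\langle w,e\rangle^2+\langle u_0,x^u\rangle\Big]dt+\mathbb E\int_0^T\Big[\tfrac12|\pi w|^2-\langle\pi w,\tilde b(x^u)\rangle\Big]dt+O\big(1+\mathbb E\|x^u\|_2^2\big),$$
uniformly in $u_0$.

Suppose that (2.2) holds, and take $u$ with $\mathcal R_{F_{u_0}}(u)\le2$. Define
$$\tilde x=\langle x^u,e\rangle e+\pi M,\qquad\tilde u=\langle w,e\rangle e-b(\tilde x),$$
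so that $\tilde x=x^{\tilde u}$. The second moments of $\|x^u\|_2$ and $\|\tilde x\|_2$ are bounded independently of $\delta$. The first integral above is the same for $u$ and $\tilde u$. The second vanishes for $\tilde u$, and for $u$ it is at least $-\frac12\mathbb E\int|\tilde b(x^u)|^2dt\ge-C$. Thus $\mathcal R_{F_{u_0}}(\tilde u)\le C$.

Since $\mathbb E\langle\tilde x(T),e'\rangle=0$, (2.2) gives $T\le C\delta$. This fails for small $\delta$. ∎

### 5.2 An obstruction for exact mean field responses

**Theorem 5.3.** *Let (H2.1) hold with $b$ bounded. Suppose that $W_0$ is absent, $\sigma$ is the identity and $m_0$ is standard Gaussian. Let $g_1,G_1$ be bounded, continuous and uniformly Lipschitz in $x$. If $\omega$ is periodic or reducible, then some probability measure supported on at most two points lies outside the weak closure of*
$$\{m_T:\ (u_1,m)\text{ is a mean field response to some }u_0\in\mathcal U_0(\mathbb R^n)\}.$$

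*Proof.* In the periodic case, let $\tilde b$ be a subsequential $C^1_{\rm loc}$ limit of the averages $J^{-1}\sum_{j=1}^Jb(\cdot+jz)$, where $z\ne0$ is a period. Then $\tilde b$ is $z$-periodic. In the reducible case put $\tilde b(x)=\pi'b(\pi'x)+\pi''b(\pi''x)$. In both cases $\tilde b$ has vorticity $\omega$, so $b=\tilde b+\nabla h$ with $\nabla h$ and $D^2h$ bounded.

Let $\mathbb Q^b_x$ be the law of the uncontrolled diffusion started at $x$. We use the classical logarithmic transformation [23, Chapter VI]. For given $u_0$ and $m$, the optimally controlled path, conditionally on $\xi_1=x$, has a density with respect to $\mathbb Q_x^b$ proportional to
$$\exp\Big(-\int_0^T\big[\langle u_0,X\rangle+g_1(t,X,m_t)\big]dt-G_1(X(T),m_T)\Big).$$
Let $p(x,\cdot)$ be its terminal law. Let $\tilde p(x,\cdot)$ be the corresponding law for the drift $\tilde b$, the same price, and $g_1=G_1=0$. By the formulas of Girsanov and Itô,
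$$\frac{d\mathbb Q_x^b}{d\mathbb Q_x^{\tilde b}}=\exp\Big(h(X(T))-h(x)-\int_0^T\big[\tfrac12\Delta h+\langle\tilde b,\nabla h\rangle+\tfrac12|\nabla h|^2\big](X)\,dt\Big).$$
So there are numbers $c(x)>0$ such that, for Borel subsets $A$ of any fixed ball,
$$C^{-1}c(x)\tilde p(x,A)\le p(x,A)\le Cc(x)\tilde p(x,A), \tag{5.2}$$
with $C$ independent of $x$, $u_0$ and $m$.

*The periodic case.* A translation of the path changes the price paid by a constant, so $\tilde p(x+z,A+z)=\tilde p(x,A)$. Let $B$ be the open ball of radius $|z|/2$ about $0$. By (5.2),
$$p(x,B)\,p(x+z,B)\le C^4p(x+z,B+z)\,p(x,B-z)\le C^4\big(1-p(x,B)\big).$$
If a sequence of terminal laws converged to $\delta_0$, then along a subsequence $p(\cdot,B)\to1$ Lebesgue almost everywhere. This contradicts the inequality.

*The reducible case.* Now $\tilde p(x,\cdot)=p'(\pi'x,\cdot)\otimes p''(\pi''x,\cdot)$. Choose disjoint open balls $B_0',B_1'\subset E'$ and $B_0'',B_1''\subset E''$. Put $B_{jk}=B_j'\times B_k''$ and $B_*=B_{01}\cup B_{10}$. Let
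$$A'=\{x':p'(x',B_0')\ge p'(x',B_1')\},$$
define $A''$ in the same way, and let $a',a''$ be their Gaussian measures.

By (5.2), $p(x,B_{00})\le C^2p(x,B_*)$ outside $A'\times A''$. Likewise $p(x,B_{11})\le C^2p(x,B_*)$ outside $(A')^c\times(A'')^c$. Integrating,
$$m_T(B_{00})\le a'a''+C^2m_T(B_*),\qquad m_T(B_{11})\le(1-a')(1-a'')+C^2m_T(B_*).$$
One of the two products is at most $1/4$. Therefore $m_T$ cannot approach the measure with mass $1/2$ at the center of each of $B_{00}$ and $B_{11}$. ∎

## 6 The approximate Stackelberg equilibrium

### 6.1 Steering all responses of the followers

**Theorem 6.1.** *Let (H2.1) and (H2.2) hold, and suppose that prices in $P$ give full authority. For every $m_0\in\mathcal P_2$, every plan $\Gamma$ and every $\varepsilon>0$, there is $u_0\in\mathcal U_0(P)$ such that*
$$\max_{1\le i\le N}\mathbb E\|x_i-\Gamma(\xi_i)\|_2\le\varepsilon$$
*for every $N\ge1$ and every $1$-Nash response to $u_0$. The same bound holds for every mean field response. If the authority is uniform, $\|\cdot\|_2$ may be replaced by $\|\cdot\|_\infty$.*

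*Proof.* Take $u_0$ as in (2.2), and write $I$ and $\mathcal R$ for the quantities attached to $F_{u_0}$. For each $i$, the data $(\xi_i,W_0,W_i)$ with the full filtration form a set-up. Given a $1$-Nash response, put $\bar{\mathcal R}=\max_i\mathcal R(u_i)<\infty$. By (2.2),
$$\mathbb E\|x_j\|_2\le C+\delta\bar{\mathcal R}\qquad\text{for all }j.$$

Let follower $i$ deviate to a control $\hat u$ with $\mathcal R(\hat u)\le2$. Its new state satisfies $\mathbb E\|\hat x\|_2^2\le C$, and the other states do not change. The Nash inequality and (H2.2) give
$$I(u_i)\le I(\hat u)+1+C(1+\delta\bar{\mathcal R}).$$
Hence $\bar{\mathcal R}\le C_2(1+\delta\bar{\mathcal R})$, where $C_2$ is independent of $\delta$, $N$ and the response.

Choose $\delta\le\min(1,\varepsilon)/(2C_2)$. Then $\bar{\mathcal R}\le2C_2$, and (2.2) gives the claim. For a mean field response the argument is the same, because $\mathbb E|m_t|_1=\mathbb E|x_1(t)|$. ∎

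**Corollary 6.1.** *In Theorem 6.1, let $m_0$ be atomless, and let $\nu\in C([0,T];\mathcal P_1)$ with $\nu_0=m_0$. For every $\varepsilon>0$ there are $u_0\in\mathcal U_0(P)$ and $N_0$ such that*
$$\mathbb E\big\|\mathcal W_1(\mu^N_\cdot,\nu_\cdot)\big\|_2\le\varepsilon$$
*for all $N\ge N_0$ and all $1$-Nash responses. If the authority is uniform, this holds with $\|\cdot\|_\infty$.*

*Proof.* Fix $\eta>0$. Choose a time grid such that $\nu$ oscillates by at most $\eta$ on each interval. Approximate the values of $\nu$ at the positive grid times within $\eta$ by elements of $\mathcal P_2$. Glue optimal couplings of consecutive measures and interpolate linearly. This gives a continuous process $Y$ with
$$Y(0)\sim m_0,\qquad\mathbb E\|Y\|_\infty^2<\infty,\qquad\sup_t\mathcal W_1(\operatorname{Law}Y(t),\nu_t)\le5\eta .$$

Partition $\mathbb R^n$ into cubes of diameter $\eta$. On a cube of positive mass, the normalized restriction of $m_0$ is atomless. Some Borel map $\gamma$ therefore pushes it to the law of $Y$ conditioned on $Y(0)$ lying in that cube. Put $\Gamma(x)=\gamma(x)-\gamma(x)(0)+x$ there, and $\Gamma(x)\equiv x$ on cubes of zero mass. This is a plan whose time marginals are within $6\eta$ of $\nu$.

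By the law of large numbers, the empirical measure of the paths $\Gamma(\xi_i)$ converges to their law in expected Wasserstein distance on path space. Apply Theorem 6.1 with tolerance $\eta$, use the triangle inequality, and take $\eta=\varepsilon/8$. ∎

### 6.2 The leader's approximate optimality

Define
$$J_*=\inf_{\nu\in C([0,T];\mathcal P_1)}\Big\{\int_0^Tg_0(t,\nu_t)\,dt+G_0(\nu_T)\Big\}.$$
Then $J_0^N\ge J_*$ for all controls, even if the leader could dictate the followers' actions.

**Theorem 6.2.** *Let (H2.1)–(H2.3) hold, let $m_0$ be atomless, and suppose that prices in $P$ give full authority. For every $\varepsilon\in(0,1]$ there are $u_0\in\mathcal U_0(P)$, $\kappa_0>0$ and $N_0$ such that*
$$J_*\le J_0^N\le J_*+\varepsilon$$
*for all $\kappa\le\kappa_0$, all $N\ge N_0$ and all $1$-Nash responses to $u_0$. In particular, $u_0$ and any $\varepsilon$-Nash response to it form an $\varepsilon$-Stackelberg equilibrium in the sense of [9, Definition 6.1].*

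*Proof.* Take a flow $\nu$ whose cost is within $\varepsilon/4$ of $J_*$. On $[0,\tau]$ replace $\nu_t$ by $(1-t/\tau)m_0+(t/\tau)\nu_t$. For small $\tau$ the cost changes by at most $\varepsilon/4$. By Corollary 6.1 and (H2.3), some $u_0$ makes the population track this flow with a further loss of at most $\varepsilon/4$, for large $N$. Finally choose $\kappa_0$ with $\kappa_0\int_0^T|u_0|^2dt\le\varepsilon/4$. ∎

**Remark 6.1.** These results concern all responses and do not assert that one exists under (H2.2) alone. In the next section existence is immediate.

## 7 Application to swarm robots in a planar current

Consider $N$ robots in $\mathbb R^2$ that obey (2.1), where $b$ is a current. A control center announces a moving reference point $y_0(t)$. Robot $i$ wants to stay near this point and away from the other robots, and it minimizes
$$\mathbb E\int_0^T\Big[\tfrac12|u_i|^2+c\,|x_i-y_0|^2+\frac1N\sum_{j=1}^NK(x_i-x_j)\Big]dt .$$
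Here $c>0$, and $K$ is bounded, even and Borel. Up to a term that the robot cannot influence, this is $J_i^N$ with the price $u_0=-2cy_0$, and (H2.2) holds.

The robots play a potential game. The potential is the sum of their costs with the interaction terms halved. It is bounded below, and its $\varepsilon$-minimizers are $\varepsilon$-Nash responses. Such responses therefore exist for all $\varepsilon>0$, $N$ and $y_0$.

Let the current be a linear flow with one vortex added:
$$b(x)=Ax+\theta\,e^{-|x|^2/2}\,x^\perp ,$$
where $x^\perp$ is $x$ rotated by $\pi/2$. Its scalar vorticity is
$$A_{21}-A_{12}+\theta\,(2-|x|^2)\,e^{-|x|^2/2}.$$

If $\theta=0$, the vorticity is constant, and the center lacks full authority by Theorem 5.1. If also $K=0$, the model is LQ. The optimal feedback gain is then independent of $y_0$, and so is $x_i-\mathbb Ex_i$. The center can translate the swarm but cannot change its shape.

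If $\theta\neq0$, however small, the vorticity has no period and satisfies (H3.1). By Remark 2.1 and Theorem 4.1, the center has uniform full authority. Theorem 6.1 then gives, for every plan $\Gamma$ and every $\varepsilon>0$, one reference path $y_0$ such that
$$\max_{1\le i\le N}\ \mathbb E\sup_{0\le t\le T}|x_i(t)-\Gamma(\xi_i)(t)|\le\varepsilon$$
for every $N$ and every $1$-Nash response. By announcing the motion of a single point, the center can thus split the swarm and send its parts along different prescribed routes, without observing any robot.
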